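\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\one}{\mathbf{1}}

\title{Dominant-Strategy Procurement for Cooperative Production:\\
Complementary Inputs Meet Concealable Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study procurement from producers whose inputs are complements. Each producer privately knows a capacity vector and a scalar cost rate, which may be arbitrarily correlated. Types are finite and independent across producers, and capacity can be concealed but not exaggerated. We ask what share of the first-best surplus can be guaranteed by an auction that is dominant-strategy truthful, ex-post individually rational, and free of deficit in expectation. For two producers and portfolio technologies (sums of all-or-nothing products whose values increase with the capacities), the answer is exactly one half. This is also the best guarantee for Bayesian mechanisms with public capacities. For $n$ producers and supermodular technologies, the answer is $e^{-(1+o(1))n}$. With public capacities we sharpen it to $(1-o(1))\,n e^{1-n}$. The proofs rest on contraction operators for partially ordered type spaces and on an inequality that compensates for their failure to commute.
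\end{abstract}

\section{Introduction}
Many digital products are made by firms that have no common owner. A bank and a retailer, for example, can train a credit model that neither could train alone, because each holds attributes that the other lacks. Such coalitions form because their inputs are complements. They last only if the income from the product covers the payments needed to attract those inputs.

Cong, Weng, Yu, Qu and Yiu \cite{cong} modeled this as a procurement problem with two kinds of private information: each producer's cost and its capacity. They showed that a VCG auction is truthful, efficient, individually rational and weakly budget balanced if the value function is super additive and has decreasing cross marginal returns. These hypotheses leave no room for synergy. With $v(0)=0$, the second gives $v(x)\le\sum_i v(x_i)$ and the first is the reverse inequality, so $v$ is additive across producers. Under real synergy, the four goals conflict already for two producers \cite{ms}. What remains is to find out how much surplus a truthful, self-financing coalition can keep.

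There are two obstacles. First, each of several complementary producers may be pivotal, and then each can claim the whole surplus as information rent. Second, capacity is informative about cost. One would like to design a separate auction for each capacity profile. But if small producers tend to be expensive and are offered high prices, a large producer will conceal part of its capacity. In dominant strategies, this must be prevented for every report of the other producers.

We assume finite independent types, a scalar cost rate for each producer, and capacities that cannot be exaggerated. The budget must balance in expectation. Our contributions are as follows. 1) We give a dominant-strategy, ex-post individually rational auction that randomizes between two deterministic price rules. 2) For two producers and any portfolio technology, it obtains half of the first-best surplus, which is the best possible guarantee (Theorem~\ref{thm:two}). 3) For $n$ producers and any supermodular technology, it obtains a share $e^{-n-O(\sqrt{n\log n})}$ (Theorem~\ref{thm:many}). 4) No Bayesian mechanism can guarantee more than $ne^{1-n}$, and this bound is asymptotically exact when capacities are public (Theorem~\ref{thm:limit}). The guarantees do not depend on the number of resources, and they need no regularity of the priors.

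\section{Related Works}
VCG procurement runs no deficit when the buyer's value is submodular \cite{cong,dkm}. The simplest complementary problems are bilateral trade \cite{ms} and the provision of a public project, where efficiency vanishes as the group grows \cite{rob,mp}. Theorem~\ref{thm:limit} determines the worst-case rate of this decline.

For bilateral trade, Deng et al.\ \cite{dmsw} obtained the first constant share of the first best, and Liu et al.\ \cite{lqrw} proved that the optimal share is $1/2$. This was extended to matching markets with scalar types in \cite{blwz,lqw}. The closest result to ours is that of Bergemann et al.\ \cite{bcwwx}, who prove the share $1/2$ for multidimensional two-sided markets with \emph{Bayesian} incentives and \emph{interim} participation. In dominant strategies, Bei et al.\ \cite{blwz} obtain $1/4$ for a unit-demand buyer whose item values are independent. To our knowledge, no dominant-strategy guarantee was known for general complementary technologies with correlated private capacities and costs.

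Reports that can be false in one direction only go back to Green and Laffont \cite{gl}. Iyengar and Kumar \cite{ik} maximize profit against capacitated suppliers under a regularity condition. The FedEx problem \cite{fedex} shows how intricate such problems become without regularity, even for one agent.

We borrow several ideas. The multiplier on the budget is standard \cite{ms,lqrw}. Exponential clocks and their antithetic coupling come from \cite{bcwwx}, where they act on dual variables. Our contractions generalize the rank contractions of \cite{blwz} from chains to partial orders, and one of them is a version of replica--surrogate matching \cite{hkm}. In \cite{bcwwx,blwz}, the operations of different agents commute. Here they need not, and our main new step is to replace commutation by the inequality in Lemma~\ref{lem:effects}(b). That inequality was suggested by Petridis's proof of Pl\"unnecke's theorem \cite{petridis}.

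\section{Game Settings}
A coordinator buys inputs from producers $1,\dots,n$. Producer $i$ has a private \emph{type} $t_i=(k_i,\gamma_i)$, where $k_i\in\mathbb{R}_+^d$ is its \emph{capacity} and $\gamma_i\ge0$ is its \emph{cost rate}. Types are independent across producers. The type $t_i$ has an arbitrary distribution $f_i$ with finite support $T_i$. We write $\mu$ for the product distribution on $T=\prod_iT_i$, and $k(s),\gamma(s)$ for the components of a type $s$.

An \emph{order} is a vector $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb{Z}_+^d$. It is feasible if $x\le k$. Filling it costs producer $i$ the amount $\gamma_ic_i(x_i)$, where $c_i(x_i)=\sum_{\omega=1}^d c_{i\omega}(x_{i\omega})$. Each $c_{i\omega}$ is known, nondecreasing, and zero at zero. A producer's utility is its payment minus its cost.

The output brings the income $V(x,k)$, with $V(0,k)=0$. Income may depend directly on the disclosed capacities, for instance on the quality of the data made available. As in \cite{cong}, we take $V$ as given and identify it with the consumers' total value, which a Cr\'emer--McLean mechanism \cite{cm} can extract under suitable correlation. The \emph{first-best surplus} is
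\[
\FB=\E\max_{x\le k}\Big[V(x,k)-\sum_i\gamma_ic_i(x_i)\Big].
\]

\begin{assumption}[Capacity can be concealed but not exaggerated]\label{as:conceal}
A producer of type $(k_i,\gamma_i)$ can report exactly the types $(\hat k_i,\hat\gamma_i)\in T_i$ with $\hat k_i\le k_i$.
\end{assumption}

\begin{assumption}[Supermodular technology]\label{as:super}
For all orders $x,x'$ and all capacity profiles $k\le k'$,
\begin{equation}\label{eq:super}
V(x\wedge x',k)+V(x\vee x',k')\ge V(x,k)+V(x',k').
\end{equation}
\end{assumption}

Assumption~\ref{as:conceal} can be enforced if a producer can be asked to show the resources it claims. It is enough to check with probability $\delta$ and to fine a false claim $1/\delta$ times the largest possible payment. This is stronger than punishing only a failure to fill the order, as is done in \cite{cong}. When $V$ does not depend on $k$, Assumption~\ref{as:super} is ordinary supermodularity.

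Our sharpest result concerns the following subclass.

\begin{definition}[Portfolio technology]
$V$ is a \emph{portfolio technology} if $V(x,k)=\sum_{r\ne0}w_r(k)\,\one[x\ge r]$, where $r$ ranges over orders and each $w_r$ is nonnegative and nondecreasing.
\end{definition}

Each term is a product that needs the inputs $r$, and one input may serve many products. Every term satisfies \eqref{eq:super}. The class contains:
\begin{itemize}
\item a single joint product, with a private participation cost for each producer, whose value is an \emph{arbitrary} nonnegative nondecreasing function of the capacity vectors;
\item Leontief and Cobb--Douglas technologies, and their sums;
\item every nondecreasing supermodular function of two scalar inputs that vanishes at zero (take the $w_r$ to be its first differences on the axes and its mixed differences elsewhere).
\end{itemize}

An auction is \emph{weakly budget balanced in expectation} if expected payments do not exceed expected income. We use this notion because dominant-strategy mechanisms that avoid a deficit at every profile guarantee no constant share, even in bilateral trade \cite{bns}. The remaining risk can be placed on a risk-neutral consumer, provided the consumers' information is independent of the producers' types. Billing her the realized deficit minus its mean, given the consumers' reports, changes none of her interim payoffs.

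\section{The Procurement Auction}
We write $s\preceq s'$, and say that $s'$ \emph{dominates} $s$, if $k(s)\le k(s')$ and $\gamma(s)\ge\gamma(s')$. Profiles are compared producer by producer. An \emph{up-set} is a set that contains everything dominating one of its members.

A \emph{plan} assigns a feasible order $x(t)$ to every profile so that $t\preceq t'$ implies $x(t)\le x(t')$. There are finitely many plans. A \emph{unit} $e=(i,\omega,l)$ is the $l$th unit of resource $\omega$ from producer $i$. Its weight is $c_e=c_{i\omega}(l)-c_{i\omega}(l-1)$, and $E_i$ is the finite set of units that some type of $i$ can supply. A plan is described by the up-sets $X_e=\{t:x_{i\omega}(t)\ge l\}$.

\subsection*{Step 1. The coordinator draws a plan}
For a plan $x$ and truthful reports, let $I(x)$ be the expected income and $C_i(x)$ the expected cost of producer $i$. Let $R_i(x)$ be its expected utility, or \emph{rent}, under the payments of Step~4. The expected surplus is $S(x)=I(x)-\sum_iC_i(x)$. We extend these quantities linearly to nonnegative measures $\nu$ on plans, and write $|\nu|$ for the total mass. The coordinator solves
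\begin{equation}\label{eq:lp}
W^*=\max\Big\{S(\nu):\ |\nu|=1,\ \sum_iR_i(\nu)\le S(\nu)\Big\},
\end{equation}
draws a plan from an optimal $\nu$, and announces it.

\subsection*{Step 2. Producers report capacities and cost rates}
Each producer submits a sealed report $\hat t_i$ allowed by Assumption~\ref{as:conceal}.

\subsection*{Step 3. Producers fill the order}
The producers supply $x(\hat t)$, and the coordinator collects $V(x(\hat t),\hat k)$.

\subsection*{Step 4. The coordinator pays a threshold price for each unit}
For each unit $e\in E_i$ that it supplies, producer $i$ receives $c_e\beta_e(\hat k_i,\hat t_{-i})$, where
\[
\beta_e(k_i,t_{-i})=\max\{\gamma(s):\ s\in T_i,\ k(s)\le k_i,\ (s,t_{-i})\in X_e\}
\]
and $\max\emptyset=-\infty$.

\section{Theoretical Analyses}
The analysis has three parts.
\begin{enumerate}
\item Propositions~\ref{prop:ic}--\ref{prop:fb} verify the incentive and budget properties, and reduce the surplus guarantees to a Lagrangian inequality.
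\item Theorems~\ref{thm:two} and~\ref{thm:many} give the guarantees. We prove them by contracting the efficient plan, one producer at a time.
\item Theorem~\ref{thm:limit} shows that the exponential dependence on $n$ is necessary. Corollary~\ref{cor:lump} removes supermodularity when costs are lump sums.
\end{enumerate}

\begin{proposition}[Truthfulness and individual rationality]\label{prop:ic}
Under Assumption~\ref{as:conceal}, for every plan, truthful reporting is a dominant strategy and gives nonnegative utility at every profile.
\end{proposition}
\begin{proof}
Fix $t_{-i}$ and $e\in E_i$. The price $\beta_e$ is nondecreasing in the reported capacity. So no report earns more than $c_e(\beta_e(k_i,t_{-i})-\gamma_i)^+$ from unit $e$. If $t\in X_e$, then $\beta_e(k_i,t_{-i})\ge\gamma_i$. Conversely, if $\beta_e(k_i,t_{-i})\ge\gamma_i$, then $t_i$ dominates the type attaining the maximum, so $t\in X_e$. Hence the truthful report earns this upper bound on every unit.
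\end{proof}

Write $X_e[s]=\{t_{-i}:(s,t_{-i})\in X_e\}$, and let $f_{-i}$ be the law of $t_{-i}$. The proof shows that
\begin{equation}\label{eq:rent}
R_i(x)=\sum_{e\in E_i}c_e\sum_{t_i\in T_i}f_i(t_i)\int_{\gamma_i}^\infty
f_{-i}\Big(\bigcup_{s:\,k(s)\le k_i,\ \gamma(s)>z}X_e[s]\Big)\,dz .
\end{equation}

\begin{proposition}[Budget balance and the value of the auction]\label{prop:lp}
The auction is weakly budget balanced in expectation, and \eqref{eq:lp} has a solution supported on at most two plans. Moreover,
\[
W^*=\min_{0\le\lambda<1}\frac{Z_\lambda}{1-\lambda},
\qquad\text{where}\quad
Z_\lambda=\max_{\text{plans }x}\Big[S(x)-\lambda\sum_iR_i(x)\Big]\ge0 .
\]
\end{proposition}
\begin{proof}
Expected income minus expected payments is $S-\sum_iR_i$. The linear program \eqref{eq:lp} has two constraints, and the zero plan is feasible. So a basic optimal solution uses at most two plans. Duality gives $W^*=\min_{\alpha\ge0}\max_x[(1+\alpha)S(x)-\alpha\sum_iR_i(x)]$. Put $\lambda=\alpha/(1+\alpha)$.
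\end{proof}

\begin{proposition}[The efficient plan]\label{prop:fb}
Under Assumption~\ref{as:super}, some plan has surplus $\FB$.
\end{proposition}
\begin{proof}
We use Topkis's argument \cite{topkis}. Let $x,x'$ be optimal orders at profiles $t\preceq t'$. Then $x\wedge x'$ is feasible at $t$ and $x\vee x'$ is feasible at $t'$. By \eqref{eq:super}, switching to these two orders does not lower the total income. It does not raise the total cost, because units move to types with weakly lower rates. Hence $x\vee x'$ is optimal at $t'$. Taking $t=t'$ shows that a largest optimal order exists. The general case shows that it is nondecreasing in $t$.
\end{proof}

We write $\nu_0$ for the unit mass on this plan. Our two main results are the following.

\begin{theorem}[Two producers]\label{thm:two}
Under Assumption~\ref{as:conceal}, if $n=2$ and $V$ is a portfolio technology, then $W^*\ge\FB/2$. No larger constant holds, even with public capacities and for Bayesian, interim individually rational mechanisms with no expected deficit.
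\end{theorem}

\begin{theorem}[Any number of producers]\label{thm:many}
Under Assumptions~\ref{as:conceal} and~\ref{as:super}, for every $n\ge2$,
\[
W^*\ge\rho_n\,\FB,\qquad\text{where}\quad
\rho_n=\frac{\exp\big(1-n-\sqrt{2n\ln(4n)}\big)}{16n^2}.
\]
\end{theorem}

The proofs need one definition and four lemmas.

\begin{definition}[Contraction]
Let $\kappa\ge1$. A \emph{$\kappa$-contraction} for producer $h$ is a random map $\Phi$ from up-sets of $T_h$ to up-sets of $T_h$ such that, for all up-sets $Y\subseteq Y'$,
\[
\Phi Y\subseteq Y,\qquad \Phi Y\subseteq\Phi Y',\qquad \kappa\,\E f_h(\Phi Y)=f_h(Y).
\]
\end{definition}

A \emph{line} of an up-set $X\subseteq T$ is a set $\{t_h:(t_h,t_{-h})\in X\}$ with $t_{-h}$ fixed. We obtain $\Phi X$ by applying the same draw of $\Phi$ to every line. Since $\Phi$ preserves inclusion, $\Phi X$ is an up-set of $T$. Applying one draw to the sets $X_e$ of all producers turns a plan $x$ into a plan $\Phi x$. For a measure $\nu$, we obtain $\Phi\nu$ by replacing each plan $x$ with the law of $\Phi x$ and \emph{multiplying its mass by $\kappa$}. Thus $|\Phi\nu|=\kappa|\nu|$.

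We call $\Phi$ \emph{admissible} if $I(\Phi\nu)\ge I(\nu)$ for all $\nu$. Its \emph{saving} on $\nu$ is $C_h(\nu)-C_h(\Phi\nu)$. Composing independent contractions for the same producer multiplies their factors and adds their savings.

To bound savings, let $J_{i,z}=\{t:\gamma_i\le z\}$ and define
\begin{equation}\label{eq:M}
M_i^\kappa(x)=\sum_{e\in E_i}c_e\int_0^\infty
\Big(\min_U\big[\mu(X_e\setminus U)+\kappa\,\mu(U\cap J_{i,z})\big]-\mu(X_e\cap J_{i,z})\Big)dz,
\end{equation}
where $U$ ranges over up-sets of $T$. The integrand is nonnegative, is nondecreasing in $\kappa$, and vanishes for large $z$. We extend $M_i^\kappa$ linearly to measures.

\begin{lemma}[Effects of a contraction]\label{lem:effects}
Let $\Phi$ be a $\kappa'$-contraction for producer $h$.
\begin{enumerate}
\item[(a)] Its saving on $\nu$ is at most $M_h^{\kappa'}(\nu)$.
\item[(b)] For every $i\ne h$ and $\kappa\ge1$,
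\[
C_i(\Phi\nu)=C_i(\nu),\qquad R_i(\Phi\nu)\le R_i(\nu),\qquad M_i^\kappa(\Phi\nu)\le M_i^\kappa(\nu).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By linearity it suffices to treat one plan. For up-sets $X,U$ we have $\Phi X\cup\Phi U\subseteq\Phi(X\cup U)$. As in \cite{ct}, this gives
\begin{equation}\label{eq:lip}
\kappa'\,\E\mu(\Phi X\setminus\Phi U)\le\mu(X\cup U)-\mu(U)=\mu(X\setminus U).
\end{equation}

(a) We have $C_h(x)=\sum_{e\in E_h}c_e\int_0^\infty\mu(X_e\setminus J_{h,z})\,dz$. So the saving is
\[
\sum_{e\in E_h}c_e\int_0^\infty\big(\kappa'\,\E\mu(\Phi X_e\cap J_{h,z})-\mu(X_e\cap J_{h,z})\big)\,dz .
\]
For every up-set $U$, the set $\Phi X_e\cap J_{h,z}$ lies in $(\Phi X_e\setminus\Phi U)\cup(U\cap J_{h,z})$. Now apply \eqref{eq:lip}.

(b) For any event $B$ that does not depend on $t_h$, averaging over lines gives
\begin{equation}\label{eq:marg}
\kappa'\,\E\mu(\Phi X\cap B)=\mu(X\cap B).
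\end{equation}
This proves the claim on $C_i$. Next, $\Phi$ commutes with fixing the type of $i$, and $\bigcup_s\Phi(X_e[s])\subseteq\Phi(\bigcup_sX_e[s])$. So $\kappa'$ times the expected measure of each union in \eqref{eq:rent} is at most its original measure. This proves the claim on $R_i$.

Finally, let $U$ attain the minimum in \eqref{eq:M} for $X_e$ and $z$. Use $\Phi U$ as a candidate in the minimum for $\Phi X_e$, take expectations, and multiply by $\kappa'$. The first of the three terms does not increase, by \eqref{eq:lip}. The other two are unchanged, by \eqref{eq:marg}.
\end{proof}

A \emph{turn} of producer $i$ applies an admissible contraction for $i$, or takes an average of the measures produced by such contractions. Suppose we start from $\nu_0$, give each producer one turn, and arrive at $\nu$. Let $g_i$ be the saving in the turn of $i$, and let $r_i$ be the value of $R_i$ just after that turn. Admissibility and Lemma~\ref{lem:effects}(b) give
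\begin{equation}\label{eq:account}
\FB+\sum_i(g_i-\lambda r_i)\ \le\ S(\nu)-\lambda\sum_iR_i(\nu)\ \le\ Z_\lambda\,|\nu| .
\end{equation}
We therefore look for turns whose savings cover the discounted rents while $|\nu|$ stays small.

In the next three lemmas we fix $h$ and write $f=f_h$. We \emph{list} $T_h$ in order of nondecreasing cost rate, placing each type before all the other types that it dominates.

\begin{lemma}[Erosion]\label{lem:erode}
Under Assumption~\ref{as:super}, there are admissible $e^\sigma$-contractions $P_h^\sigma$, $\sigma\ge0$, that act on measures as a semigroup. For every $\nu$, the saving $g(\sigma)$ of $P_h^\sigma$ is smooth and bounded, with $g(0)=0$ and $g'(\sigma)=R_h(P_h^\sigma\nu)$.
\end{lemma}
\begin{proof}
Give each pair $s\preceq s'$ in $T_h$ an independent Poisson clock of rate $f(s')/f(s)$. When it rings, delete $s$ from the current set $Y$ if $s$ is the last listed member of $Y$ that $s'$ dominates. Let $P_h^\sigma Y$ be the set at time $\sigma$. This is a finite-state Markov process, which gives smoothness and the semigroup property.

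A deleted type is minimal in $Y$, so $Y$ remains an up-set. If $Y\subseteq Y'$ and a ring deletes a type $s\in Y$ from $Y'$, it also deletes $s$ from $Y$. So inclusion is preserved. A type $s'$ dominates a member of $Y$ exactly when $s'\in Y$, and in that case its clocks remove probability at rate $f(s')$. Hence $f(Y)$ falls at expected rate $f(Y)$, and $P_h^\sigma$ is an $e^\sigma$-contraction.

Consider a line of $X_e$ with $e\in E_h$. The type deleted on behalf of $s'$ has cost rate $\beta_e(k(s'),t_{-h})$. So $C_h$ falls at an expected rate equal to the expected payment, $C_h+R_h$. After scaling by $e^\sigma$, its derivative is $-R_h$. This gives the formula for $g'$, and $0\le g\le C_h(\nu)$.

It remains to check admissibility. Fix $t_{-h}$ and $s'$. Let $s_1,\dots,s_m=s'$ be the types dominated by $s'$, from last listed to first. Let $x^j$ and $k^j$ be the order and the capacity profile at $(s_j,t_{-h})$. Put $y^0=0$ and $y^j=y^{j-1}\vee x^j$, so that $y^m=x^m$. A ring of the clock $(s_j,s')$ replaces $x^j$ by $x^j\wedge y^{j-1}$. By \eqref{eq:super}, the income at that profile falls by at most $V(y^j,k^m)-V(y^{j-1},k^m)$. Multiply by the clock rate and by $f(s_j)$, and sum over $j$. The result is $f(s')V(x^m,k^m)$. Thus $I$ falls at expected rate at most $I$, and $I(P_h^\sigma\nu)$ is nondecreasing in $\sigma$.
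\end{proof}

Eroding for time $\lambda\tau$ contributes $\psi(\tau)=g(\lambda\tau)-\lambda g'(\lambda\tau)$ to the left side of \eqref{eq:account}. Differentiating $e^{-\tau}g(\lambda\tau)$ shows that
\begin{equation}\label{eq:clock}
\int_0^be^{-\tau}\psi(\tau)\,d\tau=-e^{-b}g(\lambda b),
\qquad
\int_0^\infty e^{-\tau}\psi(\tau)\,d\tau=0 .
\end{equation}
The difficulty is that $g$ depends on the earlier turns of the other producers. We control this dependence through $M_h^\kappa$, which those turns can only decrease. The next two lemmas show that savings comparable to $M_h^\kappa$ can be achieved.

\begin{lemma}[Optimal contraction]\label{lem:opt}
For every $\kappa\ge1$, some $\kappa$-contraction $O_h^\kappa$ has saving $M_h^\kappa(\nu)$ on every $\nu$. For a portfolio technology, every contraction is admissible.
\end{lemma}
\begin{proof}
Given an up-set $Y$, let each $s\in Y$ hold mass $f(s)$, which may be shipped to any type $s'\succeq s$. A type $s'$ can receive at most $\kappa f(s')$. By the max-flow min-cut theorem, the largest mass that can be shipped into a set $J\subseteq T_h$ is
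\[
F(Y,J)=\min_U\operatorname{cut}(Y,J;U),\qquad
\operatorname{cut}(Y,J;U)=f(Y\setminus U)+\kappa f(U\cap J),
\]
where $U$ ranges over up-sets of $T_h$. For $Y\subseteq Y'$ and $J\subseteq J'$, a type-by-type check gives
\[
\operatorname{cut}(Y,J';U\cap U')+\operatorname{cut}(Y',J;U\cup U')
\le\operatorname{cut}(Y,J;U)+\operatorname{cut}(Y',J';U').
\]
This has two standard consequences (compare \cite{shapley,topkis}):
\begin{enumerate}
\item[(i)] $F(Y,J')-F(Y,J)$ is nondecreasing in $Y$;
\item[(ii)] for fixed $J$ there is a largest minimizing $U$, and it is nondecreasing in $Y$.
\end{enumerate}

Open the receiving types one at a time, in list order, and augment to a maximum flow each time. Augmenting paths never reduce what a type receives. So the final shipment sends $F(Y,J)$ into every initial segment $J$ of the list. It ships all of $f(Y)$, because $\kappa\ge1$. Write $\kappa f(s)y_Y(s)$ for the mass received by $s$, and set
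\[
O_h^\kappa Y=\{s:y_Y(s)>\theta\},\qquad\theta\text{ uniform on }[0,1).
\]
This set lies in $Y$ and has expected probability $f(Y)/\kappa$. It is nondecreasing in $Y$ by (i). If $s\prec s'$ and $y_Y(s)>0$, then $y_Y(s')=1$, since otherwise rerouting mass from $s$ to $s'$ would improve an initial segment. Hence the set is an up-set, and $O_h^\kappa$ is a $\kappa$-contraction.

The sets $J_z=\{s:\gamma(s)\le z\}$ are initial segments. So the saving on a line $Y$, per unit of weight, is $\int_0^\infty(F(Y,J_z)-f(Y\cap J_z))\,dz$. By (ii), the largest minimizers for the lines of $X_e$ together form an up-set of $T$. The minimum in \eqref{eq:M} therefore equals the average of the minima on the lines. Thus the total saving is $M_h^\kappa$.

Now let $V$ be a portfolio technology and let $\Phi$ be any $\kappa$-contraction. The up-set $A=\{t:x(t)\ge r\}$ is an intersection of sets $X_e$, so the plan $\Phi x$ orders at least $r$ on $\Phi A$. For each up-set $B=\{t:w_r(k)>z\}$,
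\[
\kappa\,\E\mu(\Phi A\cap B)\ge\kappa\,\E\mu(\Phi(A\cap B))=\mu(A\cap B).
\]
Integrating over $z\ge0$ and summing over $r$ proves admissibility.
\end{proof}

\begin{lemma}[Greedy contraction]\label{lem:greedy}
Suppose Assumption~\ref{as:super} holds, $f$ is rational, and $\kappa$ is a positive integer. Then some admissible $(\kappa+1)$-contraction has saving at least $M_h^\kappa(\nu)/2$ on every $\nu$.
\end{lemma}
\begin{proof}
Let $L$ be a common denominator of $f$. Give each type $s$ a total of $L_s=(\kappa+1)Lf(s)$ numbered slots. Call $Lf(s)$ of them \emph{old} and the rest \emph{new}. Given an up-set $Y$, put a token in each old slot of each type in $Y$. A \emph{move} is specified by a slot of a type $s$ and another slot of a type $s'\succeq s$. It transfers a token from the first slot to the second if the first is occupied and the second is empty.

We run a sequence of moves that does not depend on $Y$. Phase one makes all moves from old slots to new slots, in order of nonincreasing $\gamma(s)-\gamma(s')$. Phase two cycles through all moves to a strictly dominating type or to a lower-numbered slot of the same type. These moves form an acyclic relation, so after a fixed number of cycles no token moves, whatever $Y$ is. Let $y_Y(s)$ be the final fraction of occupied slots of $s$. Put $\Phi Y=\{s:y_Y(s)>\theta\}$, with $\theta$ uniform on $[0,1)$.

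A move replaces two occupancy bits by their minimum and maximum. So it conserves tokens and preserves inclusion. Tokens stay within $Y$, and phase two makes $\Phi Y$ an up-set. Hence $\Phi$ is a $(\kappa+1)$-contraction.

Fix $t_{-h}$ and run the moves for all units at once. Each slot then holds an order, initially zero in the new slots. A move replaces the orders $(x,x')$ by $(x\wedge x',x\vee x')$. By \eqref{eq:super}, the income summed over slots never falls. At the end, slot number $\lfloor\theta L_s\rfloor+1$ of type $s$ holds exactly the order that the contracted plan assigns to $(s,t_{-h})$. So $\Phi$ is admissible.

On each line, phase one is the greedy algorithm for a maximum-weight matching of tokens to new slots, with weights $\gamma(s)-\gamma(s')$. It obtains at least half of the optimal weight. The shipment of Lemma~\ref{lem:opt}, multiplied by $L$, gives a fractional matching in this bipartite graph. So phase one obtains at least half of that shipment's saving. Phase two does not raise costs.
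\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\lambda\in[0,1)$. For $u\in(0,1)$ define
\[
\nu_u=P_1^{-\lambda\ln u}\nu_0,\qquad
\kappa(u)=(1-u)^{-\lambda},\qquad
\nu_u'=O_2^{\kappa(u)}\nu_u .
\]
Then $|\nu_u'|=(u(1-u))^{-\lambda}$. The saving in the turn of producer~2 is $H(u)=M_2^{\kappa(u)}(\nu_u)$, and $0\le H(u)\le C_2(\nu_0)$.

Let $u<v$. By the semigroup property, $\nu_u$ is obtained from $\nu_v$ by a contraction for producer~1. So Lemma~\ref{lem:effects}(b) gives $H(v)\ge M_2^{\kappa(v)}(\nu_u)$. One $\kappa(v)$-contraction for producer~2 is $O_2^{\kappa(u)}$ followed by erosion for time $\ln(\kappa(v)/\kappa(u))$. Applying Lemma~\ref{lem:effects}(a) to it gives
\[
H(v)\ge H(u)+\int_0^{\lambda\ln\frac{1-u}{1-v}}R_2(P_2^\sigma\nu_u')\,d\sigma .
\]
Thus $H$ is nondecreasing, and $(1-u)H'(u)\ge\lambda R_2(\nu_u')$ wherever $H$ is differentiable.

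Let $\psi$ be the function in \eqref{eq:clock} for the erosion of $\nu_0$ by producer~1. By \eqref{eq:account}, for almost every $u$,
\[
\FB+\psi(-\ln u)+H(u)-(1-u)H'(u)\le Z_\lambda\,(u(1-u))^{-\lambda}.
\]
Integrate over $u$. The term $\psi(-\ln u)$ integrates to zero by \eqref{eq:clock}. Since $H(u)\ge\int_0^uH'$, we have $\int_0^1H\ge\int_0^1(1-u)H'(u)\,du$. Finally,
\[
(u(1-u))^{-\lambda}=\Big(\frac1u+\frac1{1-u}\Big)^\lambda\le u^{-\lambda}+(1-u)^{-\lambda}.
\]
Hence $\FB\le2Z_\lambda/(1-\lambda)$, and Proposition~\ref{prop:lp} gives $W^*\ge\FB/2$.

For tightness, take a bilateral trade instance with the seller's cost $a$ and the buyer's value $b$ in $[0,1]$. Give each producer one unit, and set $\gamma_1=a$, $\gamma_2=1-b$ and $V=x_1x_2$. Buying from one producer alone does not help a Bayesian mechanism, because ironed virtual costs are nonnegative for every budget multiplier. So the first and second best are those of bilateral trade. Liu et al.\ \cite[Theorems 1.1 and 3.5]{lqrw} prove that the infimum of their ratio over independent finite priors is $1/2$.
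\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix $\lambda\in[0,1)$. We show that $Z_\lambda\ge(1-\lambda)\rho_n\FB$. Both sides are continuous in the probabilities on the fixed type sets, so we may assume that these are rational. Put $\kappa=4n-3$ and $D=\max_iM_i^\kappa(\nu_0)$. Relabel the producers so that producer~1 attains the maximum.

In the turn of producer~1, apply the contraction of Lemma~\ref{lem:greedy}. Then erode for time $\lambda\tau$ and average over $\tau$ with density $e^{-\tau}$. The resulting measure has mass $(\kappa+1)/(1-\lambda)$. By \eqref{eq:clock}, $g_1-\lambda r_1\ge D/2$.

Next draw $\tau_2,\dots,\tau_n$ independently from the unit exponential distribution conditioned on $[0,\ln\kappa]$. For $i=2,\dots,n$, let producer $i$ erode the current measure for time $\lambda\tau_i$. By Lemma~\ref{lem:effects}(b), we have $M_i^\kappa\le D$ at the start of this turn. By Lemma~\ref{lem:effects}(a), erosion for any time up to $\ln\kappa$ therefore saves at most $D$. With \eqref{eq:clock}, this gives
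\[
g_i-\lambda r_i\le D,\qquad
\E[\,g_i-\lambda r_i\mid\tau_2,\dots,\tau_{i-1}]\ge-\frac{D}{\kappa-1}.
\]
Let $\Psi=\FB+D/2+\sum_{i\ge2}(g_i-\lambda r_i)$. Then $\Psi\le\FB+nD$ and $\E\Psi\ge\FB+D/4$. By \eqref{eq:account}, every realization satisfies
\begin{equation}\label{eq:Psi}
\Psi\le\frac{Z_\lambda}{1-\lambda}\,(\kappa+1)\exp\Big(\sum_{i\ge2}\tau_i\Big).
\end{equation}

A sum of $m$ independent unit exponentials exceeds $m+\sqrt{2m\xi}+\xi$ with probability at most $e^{-\xi}$ \cite[Lemma 1]{lm}. Our $\tau_i$ are stochastically smaller. So the event $B$ that their sum exceeds
\[
\bar\tau=n-1+\sqrt{2n\ln(4n)}+\ln(4n)
\]
has probability $p\le1/(4n)$. Therefore
\[
\E[\Psi\,\one_{B^c}]\ge\FB+D/4-p(\FB+nD)\ge(1-p)\FB .
\]
Using \eqref{eq:Psi} on $B^c$ gives $\FB\le4n\,e^{\bar\tau}Z_\lambda/(1-\lambda)$, and $4n\,e^{\bar\tau}=1/\rho_n$.
\end{proof}

For $n=2$, one can instead take $\kappa=3$ and average \eqref{eq:Psi} directly. This gives $W^*\ge\FB/(6\ln3)\ge\FB/7$ for every supermodular technology.

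The exponential loss in Theorem~\ref{thm:many} is caused by complementarity itself, as the next theorem shows. Its first part extends the bound $2/e$ of Blumrosen and Mizrahi \cite{bm}.

\begin{theorem}[The limit imposed by complementarity]\label{thm:limit}\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge2$ and $\varepsilon>0$. There is an instance with a single joint product and public capacities in which every Bayesian incentive compatible, interim individually rational mechanism with no expected deficit has surplus at most $(ne^{1-n}+\varepsilon)\FB$.
\item[(b)] If capacities are public and Assumption~\ref{as:super} holds, running the auction separately for each capacity profile gives surplus at least $(1-o(1))\,ne^{1-n}\,\FB$. The $o(1)$ term depends only on $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix positive integers $r$ and $K\le N$, and let $q=r/(r+1)$. Each producer has one unit and cost $N-j_i$, where $j_i\in\{0,\dots,N\}$ and $\Pr[j_i\ge l]=q^l$ for $l\le N$. The product needs all $n$ units and is worth $nN-K$. Making it yields the surplus $\Delta=\sum_ij_i-K$.

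Consider a mechanism with expected surplus $W$, and let $A$ be the event that the product is made. Type $l+1$ can imitate type $l$, so its interim rent exceeds that of type $l$ by at least $\Pr[A\mid j_i=l]$. Also $\Pr[j_i>l]=r\Pr[j_i=l]$ for $l<N$. Hence the expected rent satisfies $R_i\ge r\Pr[A,\ j_i<N]$. Since $\sum_iR_i\le W\le\E[\Delta\one_A]$,
\[
W\le nW-(n-1)\sum_iR_i\le n\,\E\big(\Delta-(n-1)r\big)^++n^3Nq^N .
\]
The last term covers the event that some $j_i$ equals $N$.

As $N\to\infty$, the sum $\sum_ij_i$ converges in mean to a negative binomial variable $G$. Our bound on $W/\FB$ then tends to
\[
n\,\frac{\E(G-K-(n-1)r)^+}{\E(G-K)^+}.
\]
Since $\Pr[G=l+1]/\Pr[G=l]\to q$, this tends to $nq^{(n-1)r}$ as $K\to\infty$. Letting $r\to\infty$ gives $ne^{1-n}$.

(b) Once the capacities are fixed, each $T_i$ is a chain, and every line is an initial segment. The mass of each nonempty line is therefore determined by the interim probabilities of supplying the unit. By \eqref{eq:marg}, the turns of other producers preserve these masses. So the erosion saving of producer $i$ does not depend on the earlier turns. Equations \eqref{eq:account} and \eqref{eq:clock} now give
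\[
\FB\le Z_\lambda\,\E\exp\Big(\lambda\sum_i\tau_i\Big)
\]
for \emph{every} coupling of unit exponentials $\tau_1,\dots,\tau_n$.

We use a coupling of the form studied by Wang and Wang \cite{ww}. They prove the following. If a law on $[a,b]$ has a nonincreasing density and mean at least $a+(b-a)/n$, then $n$ variables with that law can be coupled to have a constant sum.

Let $n$ be large and put $\eta=e^{-n/2}$. With probability $n\eta$, choose $i$ uniformly and $u$ uniformly in $(0,\eta)$. Set $\tau_i=-\ln u$, and set all other clocks to $-\ln(1-(n-1)u)$. Otherwise, give each clock the exponential law conditioned on $[-\ln(1-(n-1)\eta),\,n/2]$. The mean of this law tends to $1$ and is at most $1/(1-n\eta)$. So the clocks can be coupled to have a constant sum of at most $n+o(1)$.

Each $\tau_i$ is then a unit exponential. Uniformly in $\lambda$,
\[
(1-\lambda)\,\E\exp\Big(\lambda\sum_i\tau_i\Big)
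\le(1+o(1))\big(n+(1-\lambda)e^{\lambda n}\big)
\le(1+o(1))\frac{e^{n-1}}{n}.
\]
Proposition~\ref{prop:lp} completes the proof.
\end{proof}

\begin{corollary}[Arbitrary technologies with lump-sum costs]\label{cor:lump}
Suppose that producer $i$ bears the cost $\gamma_i$ if it takes part. Suppose that each nonempty coalition $A$ earns $v_A(k_A)$, where $v_A$ is any nonnegative nondecreasing function of its members' disclosed capacities. Under Assumption~\ref{as:conceal}, some dominant-strategy, ex-post individually rational auction with no expected deficit obtains $2^{-n}\rho_n\FB$. For $n=2$, such an auction obtains $\FB/4$.
\end{corollary}
\begin{proof}
Let $\FB_A$ be the first best when only the coalition $A$ may form. Then $\FB\le\sum_A\FB_A$, and each restricted problem has a portfolio technology. Apply Theorem~\ref{thm:many} to the best coalition. For a singleton, the efficient plan already has no deficit, because its threshold price is at most $v_A(k_A)$. For $n=2$, Theorem~\ref{thm:two} therefore gives $\max(\FB_{\{1\}},\FB_{\{2\}},\FB_{\{1,2\}}/2)\ge\FB/4$.
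\end{proof}

\section{Computing the Optimal Lottery}
The contractions are used only in the analysis. To run the auction, the coordinator needs to solve \eqref{eq:lp}.

Identify a plan with the set of pairs $(e,t)$ such that $t\in X_e$. Plans are closed under union and intersection. On this lattice, $I$ is supermodular by Assumption~\ref{as:super}, each $C_i$ is modular, and each $R_i$ is submodular by \eqref{eq:rent}. So $Z_\lambda$ can be computed by submodular minimization. This gives a separation oracle for the dual of \eqref{eq:lp}. For rational data and an evaluation oracle for $V$, the ellipsoid method \cite{gls} then finds an optimal lottery in time polynomial in $|T|$, the number of units, and the bit length. For fixed $n$, this is polynomial in the sizes of the individual type sets.

\section{Conclusions and Future Work}
When capacity can be concealed but not exaggerated, and the budget must balance in expectation, private capacities and dominant strategies add little to the worst-case loss caused by complementarity. They leave the share $1/2$ unchanged for two producers with a portfolio technology. They leave the exponential rate $e^{-n}$ unchanged for $n$ producers with a supermodular technology.

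We have not determined whether $1/2$ holds for every supermodular technology with two producers, or whether the exact asymptotic share $ne^{1-n}$ survives private capacities. Our proofs also do not cover variable quantities of inputs that are substitutes, or the model in which an exaggerated capacity is detected only when an order goes unfilled.

\begin{thebibliography}{99}\small
\bibitem{bns} Babaioff, M.; Nisan, N.; and Shaulker, A. 2026. The power and limits of money burning in bilateral trade. arXiv:2611.05505.
\bibitem{blwz} Bei, X.; Li, B.; Wu, W.; and Zhou, S. 2026. Second-best gains from trade in matching markets. arXiv:2609.18724.
\bibitem{bcwwx} Bergemann, D.; Cai, Y.; Wang, K.; Wu, J.; and Xu, R. 2026. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.
\bibitem{bm} Blumrosen, L., and Mizrahi, Y. 2016. Approximating gains-from-trade in bilateral trading. In \emph{WINE}.
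\bibitem{cong} Cong, M.; Weng, X.; Yu, H.; Qu, J.; and Yiu, S.~M. 2020. Optimal procurement auction for cooperative production of virtual products: Vickrey-Clarke-Groves meet Cr\'emer-McLean. arXiv:2007.14780.
\bibitem{ct} Crandall, M.~G., and Tartar, L. 1980. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS} 78:385--390.
\bibitem{cm} Cr\'emer, J., and McLean, R.~P. 1985. Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. \emph{Econometrica} 53:345--361.
\bibitem{dkm} Deng, Y.; Karbasi, A.; Mirrokni, V.; Paes Leme, R.; Velegkas, G.; and Zuo, S. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.
\bibitem{dmsw} Deng, Y.; Mao, J.; Sivan, B.; and Wang, K. 2022. Approximately efficient bilateral trade. In \emph{STOC}.
\bibitem{fedex} Fiat, A.; Goldner, K.; Karlin, A.~R.; and Koutsoupias, E. 2016. The FedEx problem. In \emph{EC}.
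\bibitem{gl} Green, J.~R., and Laffont, J.-J. 1986. Partially verifiable information and mechanism design. \emph{Review of Economic Studies} 53:447--456.
\bibitem{gls} Gr\"otschel, M.; Lov\'asz, L.; and Schrijver, A. 1988. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem{hkm} Hartline, J.~D.; Kleinberg, R.; and Malekian, A. 2011. Bayesian incentive compatibility via matchings. In \emph{SODA}.
\bibitem{ik} Iyengar, G., and Kumar, A. 2008. Optimal procurement mechanisms for divisible goods with capacitated suppliers. \emph{Review of Economic Design} 12:129--154.
\bibitem{lm} Laurent, B., and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28:1302--1338.
\bibitem{lqrw} Liu, Z.; Qin, Y.; Ren, Z.; and Wang, Z. 2026. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.
\bibitem{lqw} Liu, Z.; Qin, Y.; and Wang, Z. 2026. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702.
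\bibitem{mp} Mailath, G.~J., and Postlewaite, A. 1990. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57:351--367.
\bibitem{ms} Myerson, R.~B., and Satterthwaite, M.~A. 1983. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory} 29:265--281.
\bibitem{petridis} Petridis, G. 2012. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica} 32:721--733.
\bibitem{rob} Rob, R. 1989. Pollution claim settlements under private information. \emph{Journal of Economic Theory} 47:307--333.
\bibitem{shapley} Shapley, L.~S. 1962. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly} 9:45--48.
\bibitem{topkis} Topkis, D.~M. 1978. Minimizing a submodular function on a lattice. \emph{Operations Research} 26:305--321.
\bibitem{ww} Wang, B., and Wang, R. 2011. The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis} 102:1344--1360.
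\end{thebibliography}
\end{document}
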